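\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\emin}{\eps_{\min}}
\newcommand{\emax}{\eps_{\max}}
\newcommand{\tO}{\widetilde O}
\newcommand{\sq}[2]{#1^{(#2)}}
\newcommand{\Solve}{\textup{\textsc{Solve}}}
\newcommand{\alg}{\texttt{ppr-repair}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\supp}{supp}

\title{Seeded PageRank Solution Paths by\\ Interpolation and Local Repair}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of computing a seeded PageRank diffusion for all tolerances
$\eps\ge\emin$ at once. Gleich and Kloster compute a $\rho$-approximate
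solution path and its best sweep cut in
$O(\emin^{-2}(1-\alpha)^{-2}(1-\rho)^{-2})$ work. Running current solvers on a
grid of tolerances reduces this to one diffusion plus
$\tO(\emin^{-1}(1-\rho)^{-1})$. We compute the path, with the same entrywise
residual guarantee, for the cost of one diffusion plus
$\tO(\emin^{-1}(1-\rho)^{-1/2})$, where $\alpha$ enters only through
logarithms. This term is optimal, up to logarithms, for methods that output
piecewise linear trajectories. Sweeping at every tolerance adds a term that is
sublinear in $1/\emin$. When the graph has volume at least $6/\emin$, a set at
least as good as every sweep cut can instead be found in $\emin^{-1-o(1)}$
further work.
\end{abstract}

\section{Introduction}

A node in a large network usually belongs to clusters of several sizes. Seeded
PageRank exposes these clusters through the tolerance $\eps$ of the push
method~\cite{ACL}: a large tolerance confines the diffusion to the immediate
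surroundings of the seed, and a small one lets it spread. The same parameter is
the weight of a 1-norm penalty in a regularized PageRank problem~\cite{GM,FRSCM}.
As it varies, each node traces a trajectory, and these trajectories form the
\emph{solution path}.

Gleich and Kloster~\cite{GK} introduced a local algorithm for this path. It has
a parameter $\rho<1$, and it keeps the residual of every active node between
$\rho\eps$ and $\eps$. The exact path is the limit $\rho\to1$. Throughout the
paper, $\alpha$ is the probability of following an edge, and
\[
  N=1/\emin,\qquad \delta=1-\rho .
\]
Their main theorem~\cite[Theorem~5.1]{GK} bounds the work to follow the path
down to $\emin$, and to return its best sweep cut, by
$O(N^2(1-\alpha)^{-2}\delta^{-2})$.

Single diffusions have since become much cheaper. Let $T_0$ be the cost of one
diffusion at tolerance $\emin/4$. Push gives $T_0=O(N/(1-\alpha))$, and recent
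work reaches $N^{1+o(1)}$ (Section~\ref{sec:region}). One diffusion identifies
a region that contains the whole path. On that region, a nearly linear time
solver~\cite{CPW} can be run at tolerances spaced by a factor of about $\rho$.
This combination of known results takes $\tO(T_0+N/\delta)$ work, and it is the
baseline we compare against. A faster solver cannot improve the term
$N/\delta$, which is the cost of writing the vectors down.

We compute the path in
\[
  \tO\bigl(T_0+N\min\{\delta^{-1/2},\,N\}\bigr)
\]
expected work (Theorem~\ref{thm:path}). The method averages the solutions at
two tolerances, repairs the average on a subset of the nodes, and recurses on
both halves of the interval. The main step of the analysis shows that, on every
graph, the repaired subsets have total volume $\tO(N/\sqrt\delta)$
(Section~\ref{sec:local}). We also show that piecewise linear trajectories may
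need $\Omega(N\min\{\delta^{-1/2},N\})$ pieces (Section~\ref{sec:lower}).

Because the vectors are never written out, the sweeps need separate treatment
(Theorem~\ref{thm:sweep}). We find the best sweep cut at every tolerance in
total work
\[
  \tO\Bigl(T_0+\frac{N}{\sqrt\delta}
      +\min\Bigl\{\frac{\sqrt N}{(1-\alpha)\,\delta^{7/4}},\ \frac N\delta\Bigr\}\Bigr).
\]
The last term is absorbed once $\emin\le(1-\alpha)^2\delta^{5/2}$. We do not
know how to remove it in general. It can be replaced by $N^{1+o(1)}$, for all
$\alpha$ and $\rho$, if the graph has volume at least $6N$ and the goal is a
set whose conductance is at most that of the best sweep cut.

\section{Technical Preliminaries}

Let $G=(V,E)$ be a simple, connected, undirected graph with adjacency matrix
$A$, degree vector $d$, and degree matrix $D$. Put $P=AD^{-1}$, and let $e$ be
the vector of ones. Subscripts denote entries, and superscripts in parentheses
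index families of vectors. Inequalities, maxima, and minima of vectors are
entrywise, and $z^+=\max(z,0)$. A set $S$ has volume
$\vol(S)=\sum_{j\in S}d_j$, edge boundary $\partial S$, and conductance
$\phi(S)=|\partial S|/\min\{\vol(S),\vol(V\setminus S)\}$. We set
$\phi(\emptyset)=\phi(V)=\infty$.

Work means arithmetic operations on real numbers and adjacency-list accesses.
We assume that $\vol(V)$ is known, that the seed vector is given as a
dictionary, and that $\emin<\emax\le1$. The notation $\tO$ hides factors
polylogarithmic in $N/((1-\alpha)\delta)$. No bound depends on the size of $G$.

\subsection{PageRank and approximate solutions}

For a stochastic seed vector $v$ and $\alpha\in(0,1)$, the PageRank vector
solves $(I-\alpha P)x=(1-\alpha)v$. As in~\cite{GK}, we write an approximation
as $\hat x=(1-\alpha)Dy$. Define
\[
  M=D-\alpha A,\qquad H=D^{-1}M=I-\alpha P^T,\qquad r(y)=D^{-1}v-Hy .
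\]
A vector $y\ge0$ is a \emph{$\rho$-approximate solution at $\eps$} if
\begin{equation}\label{eq:approx}
  r_j(y)<\eps\ \text{ for all } j,\qquad
  r_j(y)\ge\rho\eps\ \text{ for } j\in\supp y .
\end{equation}
These are the stopping rule and the invariant of the $\rho$-push method
of~\cite{GK}. Off the support, $r_j(y)\ge0$ holds automatically. Since
$H^{-1}\ge0$ and $He=(1-\alpha)e$, condition~\eqref{eq:approx} implies the
usual accuracy guarantee $0\le x_j-\hat x_j<\eps d_j$.

More generally, for $0\le l\le u$, call $y\ge0$ an \emph{$[l,u]$-solution} if
$r(y)\le ue$, and $r_j(y)\ge l$ on $\supp y$. The identity
$d^Tr(y)=1-(1-\alpha)d^Ty$ shows that such a vector satisfies
\begin{equation}\label{eq:mass}
  l\vol(\supp y)+(1-\alpha)\,d^Ty\le1 .
\end{equation}
The \emph{exact path} is
\[
  y^*(t)=\operatorname*{arg\,min}_{y\ge0}\ \tfrac12y^TMy-v^Ty+t\,d^Ty .
\]
By the optimality conditions, $y^*(t)$ is the unique $[t,t]$-solution.

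\subsection{Comparison of solutions}

We use the following standard maximum principle throughout. Note that
$(Hy)_j\le(Hz)_j$ is equivalent to $r_j(y)\ge r_j(z)$.

\begin{lemma}\label{lem:comp}
Let $y,z\in\mathbb R^V$.
\begin{enumerate}
\item[(i)] If $y\ge z$ and $y_j=z_j$, then $(Hy)_j\le(Hz)_j$.
\item[(ii)] If $(Hy)_j\le(Hz)_j$ at every $j$ with $y_j>z_j$, then $y\le z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) holds because the off-diagonal entries of $H$ are nonpositive. For
(ii), a positive maximum of $y-z$ at $j$ would give
$(H(y-z))_j\ge(1-\alpha)(y_j-z_j)>0$.
\end{proof}

By (ii), an $[l,u]$-solution $y$ lies below every $z\ge0$ with $r(z)\le le$.
Consequently
\begin{equation}\label{eq:sandwich}
  y^*(u)\le y\le y^*(l),\qquad\text{and}\qquad
  0\le y^*(l)-y^*(u)\le\frac{u-l}{1-\alpha}\,e .
\end{equation}
For the last inequality, take $z=y^*(u)+\frac{u-l}{1-\alpha}e$.

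For $S\subseteq V$, let $M_S$ be the corresponding principal submatrix. We
regard $M_S^{-1}$ as a $V\times V$ matrix by padding it with zeros. It is
symmetric, and its Neumann series shows that it is entrywise nonnegative and
nondecreasing in $S$.

\section{The push procedure and its replacement}

Push both discovers a region of the graph and solves a problem on it. Our
algorithm performs the first task once and the second many times.

\subsection{Finding the region}\label{sec:region}

Let $T_0$ be the expected work to find a vector $\bar y\ge0$ with
\begin{equation}\label{eq:region}
  r(\bar y)\le(\emin/4)\,e
\end{equation}
and to read the adjacency lists of its support. Push with $\rho=1/2$ gives
$T_0=O(N/(1-\alpha))$ and a support of volume $O(N)$~\cite{ACL,GK}. For a
single seed, Cui, Wei, and Yang~\cite[Theorem~1.2]{CWY} give
$T_0=\tO(\min\{N/\sqrt{1-\alpha},N^2\})$. The algorithm of Li, Xu, Yang, and
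Zhou~\cite[Theorem~1.2 and Lemma~2.2]{LXYZ}, which certifies its accuracy by a
residual bound of this form, takes $N^{1+o(1)}$ expected work for a single seed
in a model that charges nearly linear work for exact diagonally dominant
solves. Our theorems are stated in terms of $T_0$ and hold with any of these
methods.

\subsection{Pushing on a fixed set}

Chen, Peng, and Wang~\cite[Theorem~1.1]{CPW} prove the following, which we use
under the numerical conventions of their paper. Let $\mathcal L$ be the
Laplacian of a weighted graph with $n$ nodes and $m$ edges, and let $e^Tq\ge0$.
With high probability, a minimizer of $\frac12x^T\mathcal Lx+q^Tx$ over
$x\ge0$ can be found to relative objective error $\xi$ in time
$O(m\log^8n\log(1/\xi))$. We need an entrywise version.

\begin{lemma}\label{lem:solve}
Given $U\subseteq V$, a vector $f$ on $U$, and $\eta>0$, a procedure
$\Solve(U,f,\eta)$ returns $z\ge0$, supported in $U$, such that
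\begin{equation}\label{eq:solve}
  (Hz)_j\ge f_j\ \text{ for } j\in U,\qquad
  (Hz)_j\le f_j+\eta\ \text{ for } j\in\supp z .
\end{equation}
Its expected work is $\vol(U)$ times a factor polylogarithmic in $\vol(U)$,
$\|f\|_\infty/\eta$, and $1/(1-\alpha)$. It can be made deterministic at the
cost of a further factor $(1-\alpha)^{-1/2}$.
\end{lemma}

\begin{proof}
All vectors in this proof are indexed by $U$. Let $c=D(f+\frac\eta2e)$, and let
$z^*$ minimize $Q(z)=\frac12z^TM_Uz-c^Tz$ over $z\ge0$. Then
$(Hz^*)_j\ge f_j+\eta/2$, with equality on $\supp z^*$. Suppose that
$\|\tilde z-z^*\|_\infty\le\eta/4$, and put $z=(\tilde z-\frac\eta4e)^+$. Then
$0\le z^*-z\le\frac\eta2e$. Hence $\supp z\subseteq\supp z^*$ and
$\|H(z^*-z)\|_\infty\le\eta/2$, which gives~\eqref{eq:solve}.

To find $\tilde z$, give weight $\alpha$ to each edge inside $U$, and join each
$j\in U$ to a new node $0$ with weight $(M_Ue)_j>0$. Set $q=-c$ on $U$ and
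$q_0=e^Tc+\|c\|_1$. In the variables $\tilde z=x_U-x_0e$ and $x_0$, the
objective of~\cite{CPW} is $Q(\tilde z)+\|c\|_1x_0$. The gradient
$p=M_Uz^*-c$ satisfies $p^Tz^*=0$ and $0\le p_j\le|c_j|$. Since
$\tilde z\ge-x_0e$ and $x_0\ge0$,
\[
  Q(\tilde z)+\|c\|_1x_0-Q(z^*)
  =p^T\tilde z+\|c\|_1x_0+\tfrac12\|\tilde z-z^*\|_{M_U}^2
  \ge\tfrac{1-\alpha}2\|\tilde z-z^*\|_2^2 .
\]
The optimal value is therefore $Q(z^*)$, and
$|Q(z^*)|\le\|c\|_2^2/(2(1-\alpha))$. So it suffices to take
$\xi\le((1-\alpha)\eta/(4\|c\|_2))^2$. We check~\eqref{eq:solve} and repeat on
failure, so the output is always correct.

In the variables $D^{1/2}z$, the Hessian of $Q$ has its eigenvalues in
$[1-\alpha,2]$. Accelerated projected gradient descent~\cite{Nesterov} thus
reaches relative error $\xi$ in $O((1-\alpha)^{-1/2}\log(2/\xi))$ iterations,
each of cost $O(\vol(U))$. This is the deterministic version.
\end{proof}

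\section{Personalized PageRank paths}

The residual is affine in $y$, so averaging two exact solutions gives the right
residual at nodes that are active in both. The difficulty lies at nodes that
enter between the two tolerances. They are positive in the average, but their
residual can be far too small. The shortfall is controlled by the \emph{slack}
\[
  s(t)=te-r(y^*(t))\ \ge0 ,
\]
which vanishes on $\supp y^*(t)$. We will repair the shortfall by subtracting a
vector $w\ge0$, which draws a small amount $\eta$ of residual from each node in
its support. This section bounds how many nodes such repairs involve.

\subsection{Repairs have small total volume}\label{sec:local}

Put $\Lambda=1+\log_2\frac1{1-\alpha}$.

\begin{lemma}\label{lem:key}
Let $t_0>t_1>\dots>t_m>0$ be equally spaced, and let $\eta>0$. For
$1\le i\le m$, let $\sq wi\ge0$ have support $U_i\subseteq\supp y^*(t_i)$, and
suppose that
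\begin{equation}\label{eq:hyp}
  (H\sq wi)_j\le s_j(t_{i-1})-\eta\qquad\text{for } j\in U_i .
\end{equation}
Then
\[
  \sum_{i=1}^m\vol(U_i)\le
  \frac1{t_m}\Bigl(\Lambda+3\sqrt{\Lambda(t_0-t_m)/\eta}\Bigr).
\]
\end{lemma}

\begin{proof}
Let $h$ be the spacing, and put $S_i=\supp y^*(t_i)$ and
$\sq\sigma i=M_{S_i}^{-1}d$. The sets $S_i$ and the vectors $\sq\sigma i$ are
nondecreasing in $i$. On $S_i$ we have $1\le\sq\sigma i_j\le1/(1-\alpha)$; this
entry is the discounted time that a random walk from $j$ takes to leave $S_i$.
We first bound the slack by the growth of $\sigma$. We then treat separately
the nodes where $\sigma$ grows slowly and those where it grows quickly.

\textbf{Slack and growth.}
The vector $\Delta=y^*(t_i)-y^*(t_{i-1})\ge0$ is supported in $S_i$, and
$H\Delta=he-s(t_{i-1})$ on $S_i$. Thus
$\Delta=h\sq\sigma i-M_{S_i}^{-1}Ds(t_{i-1})$. On $S_{i-1}$, both $H\Delta$ and
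$H(h\sq\sigma{i-1})$ equal $h$, so Lemma~\ref{lem:comp}(ii) gives
$h\sq\sigma{i-1}\le\Delta$. Therefore
\begin{equation}\label{eq:growth}
  M_{S_i}^{-1}Ds(t_{i-1})\le h\bigl(\sq\sigma i-\sq\sigma{i-1}\bigr).
\end{equation}

\textbf{Nodes of slow growth.}
Fix a block of indices $p<i\le q$, and let
\[
  C=\{j\in S_p:\ \sq\sigma q_j\le2\sq\sigma p_j\}.
\]
For $p\le i\le q$, let $\sq\psi i$ be the vector that equals $1$ on $C$,
equals $0$ outside $S_i$, and satisfies $H\sq\psi i=0$ on $S_i\setminus C$.
Lemma~\ref{lem:comp}(ii) gives $0\le\sq\psi p\le\sq\psi i\le e$. Let
$\sq\mu i$ equal $M\sq\psi i$ on $C$ and $0$ elsewhere, so that
$\sq\psi i=M_{S_i}^{-1}\sq\mu i$. The vectors $\sq\psi p$, $\sq\psi i$, and $e$
agree on $C$, and $He\ge0$. Hence Lemma~\ref{lem:comp}(i) gives
\begin{equation}\label{eq:mu}
  0\le\sq\mu i\le\sq\mu p .
\end{equation}

Now let $p<i\le q$. The vector $\sq wi$ is supported in $S_i$, where
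$M\sq\psi i=\sq\mu i$. Outside $U_i$ we have $M\sq wi\le0$. Using the symmetry
of $M$ and then~\eqref{eq:hyp},
\[
  0\le(\sq\mu i)^T\sq wi=(\sq\psi i)^TM\sq wi
  \le(\sq\psi i)^TDs(t_{i-1})-\eta\vol(U_i\cap C).
\]
By~\eqref{eq:growth} and~\eqref{eq:mu}, it follows that
\[
  \eta\vol(U_i\cap C)\le(\sq\mu i)^TM_{S_i}^{-1}Ds(t_{i-1})
  \le h\,(\sq\mu p)^T\bigl(\sq\sigma i-\sq\sigma{i-1}\bigr).
\]
The right side telescopes over the block. Since $\sq\mu p$ is supported in $C$,
where $\sq\sigma q-\sq\sigma p\le\sq\sigma p$, we obtain
\begin{equation}\label{eq:block}
  \eta\sum_{i=p+1}^q\vol(U_i\cap C)\le h\,(\sq\mu p)^T\sq\sigma p
  =h\,(\sq\psi p)^Td\le h\vol(S_m).
\end{equation}
This bound does not depend on the length of the block.

\textbf{Nodes of fast growth.}
Divide $1,\dots,m$ into $\lceil m/k\rceil$ consecutive blocks of at most $k$
indices. If a node lies in $S_q\setminus C$ for a block, then either it enters
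the support in that block or its value of $\sigma$ more than doubles there.
This happens in at most $\Lambda$ blocks, and in each of them the node belongs
to at most $k$ sets $U_i$. Together with~\eqref{eq:block}, this gives
\[
  \sum_{i=1}^m\vol(U_i)\le
  \vol(S_m)\bigl(k\Lambda+\lceil m/k\rceil\,h/\eta\bigr).
\]
Take $k=\lceil\sqrt{mh/(\eta\Lambda)}\,\rceil$. If $k\le m$, then
$\lceil m/k\rceil\le2m/k$, and the factor in parentheses is at most
$\Lambda+3\sqrt{\Lambda mh/\eta}$. If $k>m$, the trivial bound
$m\vol(S_m)\le k\Lambda\vol(S_m)$ suffices. Finally, $\vol(S_m)\le1/t_m$
by~\eqref{eq:mass}.
\end{proof}

\subsection{Paths that need many pieces}\label{sec:lower}

A \emph{piecewise linear $\rho$-approximate path} consists of a map $\theta$
with $\theta(\eps)\in[\rho\eps,\eps]$ and piecewise affine functions $F_j$,
such that the vector $(F_j(\theta(\eps)))_{j\in V}$
satisfies~\eqref{eq:approx} for every $\eps\in[\emin,\emax]$. The $F_j$ may be
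discontinuous, and each may have its own breakpoints. The \emph{size} of the
path is the total number of nonzero pieces. The step functions produced by push
are of this form, with $\theta(\eps)=\eps$. In our algorithm, $\theta$ rounds
$\eps$ to a grid.

\begin{proposition}\label{prop:lower}
For every $N$ divisible by $64$ there are a graph and a seed vector such that,
for all $\alpha\in[\frac12,1)$ and $\rho\in[0,1)$, every piecewise linear
$\rho$-approximate path on $[1/N,8/N]$ has size
$\Omega(N\min\{\delta^{-1/2},N\})$.
\end{proposition}

\begin{proof}
Take a star with center $0$ and $n=N/8$ leaves. Let $v_j=j/(2n^2)$ for
$1\le j\le n$, and put the remaining mass $v_0\ge1/2$ on the center.

\textbf{The exact path.}
For $u\in[\frac1{8n},\frac1{4n}]$, let $\Phi(u)=\frac1n\sum_{j\ge1}(v_j-u)^+$,
and set
\[
  y_j=(v_j-u)^+\ \ (j\ge1),\qquad
  y_0=\frac{v_0/n-u+\alpha\Phi(u)}{1+\alpha}>0,\qquad
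  T(u)=u+\alpha y_0 .
\]
Then $r_0(y)=T(u)$ and $r_j(y)=\min(v_j,u)+\alpha y_0$ for $j\ge1$, so
$y=y^*(T(u))$. Here $-\frac34\le\Phi'\le0$, and hence
$T'=(1+\alpha^2\Phi')/(1+\alpha)\in[\frac18,1]$. The range of $T$ is an
interval $I\subseteq[\frac1{8n},\frac1n]$ of length at least $\frac1{64n}$.

Fix a leaf $j>n/2$. On $I$ we have $y_j^*(t)=v_j-T^{-1}(t)$, a convex,
piecewise affine, $8$-Lipschitz function. Its breakpoints $T(v_i)$ are at most
$1/(2n^2)$ apart. At each of them $T'$ increases by
$\alpha^2/((1+\alpha)n)\ge1/(6n)$, so the slope $-1/T'$ of $y_j^*$ increases by
at least $1/(6n)$.

\textbf{The length of a piece.}
Suppose $F_j$ is affine on an interval $I'\subseteq I$ of length
$\lambda\ge100(\delta/n+1/n^2)$. For $\eps\in I$, the interval
$[\rho\eps,\eps]$ has length at most $\delta/n$. We can therefore choose three
tolerances with $[\rho\eps,\eps]\subseteq I'$ whose images
$\theta_1,\theta_2,\theta_3$ lie within $\lambda/20$ of the left end, the
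midpoint, and the right end of $I'$. By~\eqref{eq:sandwich},
$|F_j(\theta_i)-y_j^*(\theta_i)|\le8\delta/n$. So the chord of $y_j^*$ from
$\theta_1$ to $\theta_3$ lies at most $16\delta/n$ above $y_j^*(\theta_2)$.

On the other hand, $y_j^*$ is an affine function plus one convex hinge for each
breakpoint. The middle third of $I'$ contains $\Omega(\lambda n^2)$
breakpoints, and each of their hinges contributes $\Omega(\lambda/n)$ to the
gap below the chord. Thus $\lambda^2n=O(\delta/n)$. It follows that every piece
of $F_j$ meets $I$ in length $O((\sqrt\delta+1/n)/n)$. Each of the $n/2$ leaves
$j>n/2$ therefore needs $\Omega(\min\{\delta^{-1/2},n\})$ pieces.

These pieces may be taken to be nonzero. Indeed, $F_j(\theta(\eps))\ge
y_j^*(\eps)>0$ for $\eps\in I$, so every $\theta(\eps)$ lies in a nonzero
piece. Since $\theta(\eps)$ is within $\delta/n$ of $\eps$, one piece serves a
set of tolerances in $I$ of diameter $O((\sqrt\delta+1/n)/n)$.
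\end{proof}

\section{Algorithms}

We first reduce the path to a grid of tolerances. We then compute a compressed
representation of the solutions on that grid (Section~\ref{sec:path}) and
extract sets of small conductance from it (Section~\ref{sec:sweep}).

\subsection{A grid of tolerances}\label{sec:grid}

Let $K$ be the least power of four with $K\ge6/\delta$, and put $L=\log_2K$ and
$\gamma=2/K$. The \emph{anchors} are $\emin/2,\emin,2\emin,\dots$, ending with
the first one that is at least $\emax$. Divide each interval $[\tau,2\tau]$
between consecutive anchors into $K$ equal steps. The resulting points form the
\emph{grid}.

For $\eps\in[\emin,\emax]$, let $t=\theta(\eps)$ be the largest grid point with
$(1+\gamma)t<\eps$. The next grid point is at most $(1+\gamma)t$, so
$(1+\gamma)^2t\ge\eps$, and $(1-\gamma)t\ge(1-3\gamma)\eps\ge\rho\eps$. Hence
\begin{equation}\label{eq:grid}
  \text{every $[(1-\gamma)t,(1+\gamma)t]$-solution is $\rho$-approximate at
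  $\eps$.}
\end{equation}

\paragraph{Solutions at the anchors.}
Put $\eta_\tau=\tau/(2K(L+1))$. We process the anchors in increasing order. Let
$y'$ be the solution at the previous anchor, or the vector $\bar y$
of~\eqref{eq:region} at the first anchor. Inductively $r(y')\le(\tau/2)e$. Set
\[
  \sq y\tau=\Solve(\supp y',\ D^{-1}v-\tau e,\ \eta_\tau).
\]
By~\eqref{eq:solve}, its residual is at most $\tau$ on $\supp y'$, and at least
$\tau-\eta_\tau\ge\tau/2$ on its own support. Lemma~\ref{lem:comp}(ii) gives
$\sq y\tau\le y'$. Outside $\supp y'$, Lemma~\ref{lem:comp}(i) then gives
$r_j(\sq y\tau)\le r_j(y')\le\tau$. So $\sq y\tau$ is a
$[\tau-\eta_\tau,\tau]$-solution, and its support has volume at most
$3/(2\tau)$ by~\eqref{eq:mass}. All anchors together cost $\tO(T_0+N)$.

\subsection{PageRank solution paths}\label{sec:path}

Fix consecutive anchors $\tau$ and $2\tau$, and write $\eta=\eta_\tau$.
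Repeated bisection of $[\tau,2\tau]$ gives a binary tree of \emph{dyadic
intervals}. The root has depth $0$, and the grid steps have depth $L$. An
interval $J$ of depth less than $L$ produces the solution at its midpoint,
together with a vector $\sq wJ\ge0$ whose support we call $U_J$.

\paragraph{PPR repair algorithm.}
Let $J=[a,b]$ have depth $k<L$ and midpoint $t$, and put $\omega=(2k+2)\eta$.
Let $J'$ be its parent. The algorithm \alg{} performs these steps.
\begin{enumerate}
\item \emph{Average.} Let $\ell=\frac12(\sq ya+\sq yb)$. Let
  $g_j=(b-r_j(\sq yb))^+$ if $\sq yb_j=0$, and $g_j=0$ otherwise.
\item \emph{Pull.} Let $R=\supp\sq ya\cap U_{J'}$. Compute
  $\tilde w=\Solve(R,\ g-2\eta e,\ \eta)$, and set
  $\sq wJ=\min(\tilde w,\sq w{J'})$. At the root, use $R=\supp\sq ya$ and
  $\sq wJ=\tilde w$. In both cases $U_J=\supp\tilde w$.
\item \emph{Clip.} Let $o=\max(\ell-\sq wJ,\ \sq yb)$.
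\item \emph{Push.} Compute $z=\Solve(U_J,\ r(o)-(t+\omega+\eta)e,\ \eta)$, and
  set $\sq yt=o+z$.
\item Store the entries of $\sq yt$ on $U_J$. If $U_J\ne\emptyset$ and
  $k<L-1$, recurse on both halves of $J$.
\end{enumerate}
The vectors $\ell$, $g$, and $o$ are evaluated only where the two calls need
them. If $U_J=\emptyset$, every descendant of $J$ would have $R=\emptyset$ and
would store nothing. In the analysis we may therefore assume that all intervals
are processed.

\begin{lemma}\label{lem:inv}
For every dyadic interval $J$ of depth less than $L$, in the notation above:
\begin{enumerate}
\item[(a)] $(H\sq wJ)_j\ge g_j-2\eta$ for all $j\in\supp\sq ya$;
\item[(b)] $\sq yb\le\sq yt\le\ell\le\sq ya$, and $\sq yt=\ell$ outside $U_J$;
\item[(c)] $\sq yt$ is a $[t-\omega-2\eta,\ t+\omega+2\eta]$-solution.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on the depth. We may assume that $\sq yb\le\sq ya$, that
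$\sq ya$ is an $[a-\omega,a+\omega]$-solution, and that $\sq yb$ is a
$[b-\omega,b+\omega]$-solution. At the root this was shown in
Section~\ref{sec:grid}, since $\eta_{2\tau}=2\eta$. Below the root it follows
from (b) and (c) for the ancestors. The definition of $g$ gives
$r_j(\sq yb)\ge b-\omega-g_j$ for all $j$. Averaging,
\begin{equation}\label{eq:avg}
  r(\ell)\le(t+\omega)e,\qquad
  r_j(\ell)\ge t-\omega-g_j\ \text{ for } j\in\supp\sq ya .
\end{equation}

\textbf{Part (a).}
At the root this is~\eqref{eq:solve}. Otherwise, let $J'=[a',b']$, and let $g'$
be its vector from step 1. We have $\sq ya\le\sq y{a'}$ and
$\sq yb\ge\sq y{b'}$. If $\sq yb_j=0$, then $\sq y{b'}_j=0$, and
$r_j(\sq yb)\ge r_j(\sq y{b'})$ by Lemma~\ref{lem:comp}(i). Since $b\le b'$,
this shows that $g\le g'$.

Let $j\in\supp\sq ya\subseteq\supp\sq y{a'}$. If $\sq wJ_j=\sq w{J'}_j$, then
Lemma~\ref{lem:comp}(i) and (a) for $J'$ give
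$(H\sq wJ)_j\ge(H\sq w{J'})_j\ge g_j-2\eta$. Otherwise
$\sq wJ_j=\tilde w_j<\sq w{J'}_j$. Then $j\in R$, and
$(H\sq wJ)_j\ge(H\tilde w)_j\ge g_j-2\eta$.

\textbf{Part (b).}
Write $y=\sq yt$. We have $\sq yb\le o\le\ell$, and $y=o=\ell$ outside $U_J$.
Since $r(y)=r(o)-Hz$, condition~\eqref{eq:solve} says that
\begin{equation}\label{eq:push}
  r_j(y)\le t+\omega+\eta\ \text{ for } j\in U_J,\qquad
  r_j(y)\ge t+\omega\ \text{ for } j\in\supp z .
\end{equation}
If $y_j>\ell_j$, then $z_j>0$, so $r_j(y)\ge r_j(\ell)$ by~\eqref{eq:avg}.
Lemma~\ref{lem:comp}(ii) now gives $y\le\ell$.

\textbf{Part (c).}
The upper bound on $U_J$ is in~\eqref{eq:push}. Outside $U_J$, part (b) and
Lemma~\ref{lem:comp}(i) give $r_j(y)\le r_j(\ell)\le t+\omega$.

For the lower bound, let $y_j>0$, so that $j\in\supp\sq ya$. If $z_j>0$,
use~\eqref{eq:push}. If $z_j=0$, then $y$ dominates both $\ell-\sq wJ$ and
$\sq yb$, and it agrees with one of them at $j$. In the first case,
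Lemma~\ref{lem:comp}(i), \eqref{eq:avg}, and (a) give
\[
  r_j(y)\ge r_j(\ell)+(H\sq wJ)_j\ge t-\omega-2\eta .
\]
In the second case $\sq yb_j>0$, and $r_j(y)\ge r_j(\sq yb)\ge b-\omega$.
\end{proof}

\begin{theorem}\label{thm:path}
Let $v$ be a stochastic vector, $\alpha\in(0,1)$, $\rho\in[0,1)$, and
$0<\emin<\emax\le1$. The algorithm \alg{} computes a piecewise linear
$\rho$-approximate path on $[\emin,\emax]$ of size
$\tO(N\min\{\delta^{-1/2},N\})$. The path is entrywise nonincreasing in $\eps$,
and any entry at any tolerance can be read in $\tO(1)$ work. The output is
always correct, and the expected work is
\[
  \tO\Bigl(T_0+\frac1{\emin}
     \min\Bigl\{\frac1{\sqrt{1-\rho}},\ \frac1{\emin}\Bigr\}\Bigr).
\]
A deterministic version that uses only push and gradient steps takes
$O(N/(1-\alpha))+\tO(N/\sqrt{(1-\alpha)\delta})$ work.
\end{theorem}

\begin{proof}
We verify the accuracy, bound the volume of the sets $U_J$, and then charge the
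size and the work to that volume.

\textbf{Accuracy.}
Since $(2L+2)\eta=\tau/K$, Lemma~\ref{lem:inv}(c) shows that $\sq yt$ is a
$[t-\tau/K,t+\tau/K]$-solution at every grid point $t\in[\tau,2\tau]$.
By~\eqref{eq:grid}, $\sq y{\theta(\eps)}$ is $\rho$-approximate at $\eps$.
Monotonicity follows from Lemma~\ref{lem:inv}(b).

\textbf{Repair volume.}
Fix a depth $k<L$. Its intervals have length $h=\tau/2^k$, and
$\tau/K\le h/2$. For such an interval $J=[a,b]$, \eqref{eq:sandwich} gives
\[
  U_J\subseteq\supp\sq ya\subseteq\supp y^*(a-h/2),\qquad
  \sq yb\ge y^*(b+h/2).
\]
Where $\sq yb_j=0$, Lemma~\ref{lem:comp}(i) gives
$r_j(\sq yb)\ge r_j(y^*(b+h/2))$. Hence $g\le s(b+h/2)$.
By~\eqref{eq:solve}, the vector $\tilde w$ of step 2 satisfies
\[
  (H\tilde w)_j\le g_j-\eta\le s_j(b+h/2)-\eta\qquad\text{for } j\in U_J .
\]
This is~\eqref{eq:hyp} for the enlarged interval $[a-h/2,\,b+h/2]$. Split the
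intervals of depth $k$ into two classes by the parity of their position. Within
a class, the enlarged intervals are consecutive, have total length at most
$2\tau$, and lie in $[\tau/2,\infty)$. Applying Lemma~\ref{lem:key} to each
class gives
\begin{equation}\label{eq:volume}
  \sum_{J\text{ of depth }k}\vol(U_J)\le
  \frac4\tau\Bigl(\Lambda+6\sqrt{\Lambda K(L+1)}\Bigr).
\end{equation}

The same sum is also $O(1/\tau^2)$. Indeed, if $\supp\sq ya=\supp\sq yb$, then
$g=0$ on $R$, and $\tilde w=0$ by Lemma~\ref{lem:comp}(ii). The supports are
nested in $\supp\sq y\tau$. So only $O(1/\tau)$ intervals of each depth have
$U_J\ne\emptyset$, and each such set has volume $O(1/\tau)$. Summing over
depths and anchors,
\[
  \sum_J\vol(U_J)=\tO\bigl(N\min\{\delta^{-1/2},N\}\bigr).
\]

\textbf{Size and queries.}
Let $n_j$ be the number of dyadic intervals $J\subseteq[\tau,2\tau]$ with
$j\in U_J$. Since $U_J\subseteq U_{J'}$, these intervals form a subtree that
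contains the root, unless $n_j=0$. By Lemma~\ref{lem:inv}(b), $\sq yt_j$ is
affine in $t$ on every dyadic interval outside that subtree. So the trajectory
of $j$ on $[\tau,2\tau]$ has $n_j+1$ pieces, and it is zero unless
$j\in\supp\sq y\tau$. This proves the size bound. To evaluate an entry, descend
the tree while keeping the values of node $j$ at the two endpoints. At each
midpoint, use the stored value if there is one, and the average otherwise. This
takes $O(L)$ dictionary look-ups.

\textbf{Work.}
An interval $J$ reads entries only on $U_{J'}$ and its neighbors, and it calls
$\Solve$ twice on subsets of $U_{J'}$. By~\eqref{eq:mass}, the arguments
satisfy $\|f\|_\infty=O(1/(1-\alpha))$. So $J$ costs $\tO(\vol(U_{J'}))$, and
the root costs $\tO(1/\tau)$. Each interval has two children, which are visited
only if its set is nonempty. Adding the cost of the anchors gives the stated
bound. For the deterministic version, obtain $\bar y$ by push with $\rho=1/2$,
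and use the deterministic form of Lemma~\ref{lem:solve}.
\end{proof}

\subsection{Fast sweeps along the path}\label{sec:sweep}

The \emph{sweep sets} of a vector $y$ are the sets $\{j:y_j\ge\lambda\}$ with
$\lambda>0$. They are the prefixes of the sorted support that do not depend on
how ties are broken. Sweeping each grid vector separately costs
$\tO(N/\delta)$. To do better, we round the trajectories so that many nodes
move together, and we sweep over groups of nodes.

\paragraph{Rounding.}
Fix $[\tau,2\tau]$, and put $\kappa=\tau/(2K)$. For each
$j\in\supp\sq y\tau$, bisect the pieces of its trajectory until each spans at
most $\sqrt K$ grid steps. There are then $p_j\le n_j+\sqrt K$ pieces, and
by~\eqref{eq:volume},
\begin{equation}\label{eq:pieces}
  \sum_jd_jp_j=\tO(\sqrt K/\tau).
\end{equation}
Round the values at the ends of the pieces down to multiples of $\kappa$, and
interpolate linearly to obtain $\sq ut_j$. All other nodes have $\sq ut_j=0$.
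Finally, let $\sq{\hat y}t_j=\kappa\lfloor\sq ut_j/\kappa\rfloor$ for grid
points $t\in[\tau,2\tau)$.

\paragraph{Sweep update.}
At a grid point $t$, rank the nodes by decreasing $\sq ut_j$, breaking ties by
label. Let $c_j$ be the number of neighbors ranked after $j$ minus the number
ranked before $j$. Every prefix $S$ of the ranking satisfies
$|\partial S|=\sum_{j\in S}c_j$, because edges inside $S$ cancel.

Regard pieces as half-open intervals. Two nodes of $\supp\sq y\tau$ belong to
the same \emph{group} at $t$ if their current pieces have the same interval and
the same two rounded end values. We scan the grid points in order and maintain
the sums of $d_j$ and of $c_j$ over each nonempty group. At each grid point, we
sort the groups by $\sq{\hat y}t$ and take prefix sums.

\begin{theorem}\label{thm:sweep}
Let the inputs be as in Theorem~\ref{thm:path}.
\begin{enumerate}
\item[(a)] We can compute $\rho$-approximate solutions for all
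$\eps\in[\emin,\emax]$, the threshold and conductance of the best sweep set of
each, and the best of all these sets, in expected work
\[
  \tO\Bigl(T_0+\frac N{\sqrt\delta}
  +\min\Bigl\{\frac{\sqrt N}{(1-\alpha)\,\delta^{7/4}},\ \frac N\delta\Bigr\}\Bigr).
\]
This is $\tO(T_0+N/\sqrt\delta)$ when $\emin\le(1-\alpha)^2\delta^{5/2}$.
\item[(b)] Suppose that $\vol(V)\ge6N$. With $N^{1+o(1)}$ work beyond that of
Theorem~\ref{thm:path}, we can find a set whose conductance is at most that of
every subset of the support of any vector on the computed path. The same set
has this property for the exact path, and for every $\rho'$-approximate path
with $\rho'\ge1/2$, on $[\emin,\emax]$.
\end{enumerate}
\end{theorem}

\begin{proof}
In (a), the bound with $N/\delta$ comes from sweeping each $\sq yt$ separately.
We prove the other bound in three steps, and then prove (b).

\textbf{Accuracy.}
We have $\sq{\hat y}t\ge0$ and $0\le\sq yt-\sq{\hat y}t\le2\kappa e$. So
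rounding does not enlarge the support, and it changes each residual by at most
$2\kappa=\tau/K$. Thus $\sq{\hat y}t$ is a
$[t-2\tau/K,\,t+2\tau/K]$-solution, and~\eqref{eq:grid} applies. Each sweep set
of $\sq{\hat y}t$ is both a prefix of the ranking and a union of groups. The
prefix sums therefore give its exact volume and boundary size.

\textbf{Update work.}
Node $j$ changes groups at most $p_j$ times. For an edge $\{i,j\}$, the
difference $\sq ut_i-\sq ut_j$ has at most $p_i+p_j$ affine pieces, where a
node outside $\supp\sq y\tau$ counts as having one piece. So the order of $i$
and $j$ changes $O(p_i+p_j)$ times. Merging their lists of pieces finds these
changes in advance, and each change affects at most two group sums.
By~\eqref{eq:pieces}, all updates cost $\tO(\sqrt K/\tau)$.

\textbf{Sorting work.}
We count the groups present at a grid point. Their intervals are among the
$L+1$ dyadic intervals that contain the point. By~\eqref{eq:sandwich}, the drop
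of a trajectory across a piece $[a,b]$ satisfies
\[
  0\le\sq ya_j-\sq yb_j\le\frac{b-a+2\tau/K}{1-\alpha}
  \le\frac{2(\sqrt K+2)\kappa}{1-\alpha}.
\]
After rounding, the drop thus takes one of $O(B)$ values, where
$B=\sqrt K/(1-\alpha)$.

The left end value of each piece of $j$ is at most $\sq y\tau_j$.
By~\eqref{eq:mass}, $\sum_j\sq y\tau_j\le Z\kappa$, where
$Z=2K/((1-\alpha)\tau)\ge B$. For an integer $X\ge1$, at most $Z/X$ nodes have
a left end value of at least $X\kappa$. The remaining nodes form $O(LXB)$
groups. Taking $X=\lceil\sqrt{Z/B}\,\rceil$ shows that there are
\[
  O\bigl(L\sqrt{ZB}\bigr)=O\Bigl(\frac{LK^{3/4}}{(1-\alpha)\sqrt\tau}\Bigr)
\]
groups. We sort them at each of $K$ grid points. Summing over the anchors gives
$\tO(\sqrt N\,\delta^{-7/4}/(1-\alpha))$. The best set is recovered from its
grid point and threshold in $\tO(N)$ work. This proves (a).

\textbf{Flow improvement.}
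For (b), let $W=\supp\sq y{\emin/2}$. It contains the support of every vector
on the computed path. Since $r(\sq y{\emin/2})\le(\emin/2)e$, it also contains
the support of every $[l,u]$-solution with $l\ge\emin/2$, by
Lemma~\ref{lem:comp}(ii). It therefore suffices to minimize $\phi$ over the
subsets of $W$.

We use the method of Lang and Rao~\cite{LR}. Because
$\vol(W)\le3N\le\vol(V)/2$, we have $\phi(S)=|\partial S|/\vol(S)$ for nonempty
$S\subseteq W$. Contract $V\setminus W$ to a sink, and join a source to each
$j\in W$ with capacity $\lambda d_j$. The cut with source side $S$ has capacity
$\lambda\vol(W)+|\partial S|-\lambda\vol(S)$. So one minimum cut finds a set
with $\phi(S)<\lambda$ if there is one. Distinct values of $\phi$ differ by at
least $(3N)^{-2}$, so a binary search needs $O(\log N)$ minimum cuts. After
scaling, each has $O(N)$ edges and polynomially bounded integer capacities.
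Such a problem can be solved deterministically in $N^{1+o(1)}$
time~\cite{vdB}.
\end{proof}

\paragraph{Ties.}
The sweep in~\cite{GK} examines every prefix of one sorted order. If
$\vol(\supp y)\le\vol(V)/2$, there is a sorted order whose best prefix is a
sweep set in our sense. To see this, let $\phi_0$ be the least conductance of a
sweep set. The function $f(S)=|\partial S|-\phi_0\vol(S)$ is submodular, and it
is nonnegative on $\emptyset$ and on all sweep sets. If $S\subsetneq S'$ and
$f(S),f(S')\ge0$, submodularity gives a node $j\in S'\setminus S$ with
\[
  f(S\cup\{j\})\ge f(S)+\frac{f(S')-f(S)}{|S'\setminus S|}\ge0 .
\]
Adding such nodes one at a time orders each class of tied nodes as required.

\section{Related work}

The problem, the parameter $\rho$, and the idea of updating a sweep along the
path are due to Gleich and Kloster~\cite{GK}. The interpretation of push as
regularization comes from Gleich and Mahoney~\cite{GM} and was developed by
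Fountoulakis et al.~\cite{FRSCM}. Ha, Fountoulakis, and Mahoney~\cite{HFM}
proved that the exact path is monotone and that a stagewise method converges to
it as the step size tends to zero.

Faster algorithms for one tolerance are given in~\cite{MWP,CWY,Zhou,LXYZ}. We
use such an algorithm once, and any improvement to it carries over through
$T_0$. Two features of Lemma~\ref{lem:key} have counterparts in that work. Cui,
Wei, and Yang~\cite{CWY} use reversibility to analyze blocks of active-set
expansions, and Li et al.~\cite{LXYZ} charge work to nodes whose value doubles.
Both arguments bound the cost of a single diffusion. The solver behind
Lemma~\ref{lem:solve} is that of~\cite{CPW}, and Theorem~\ref{thm:sweep}(b) is
a direct application of~\cite{LR,vdB}.

Square-root bounds are known for the number of segments in approximate paths of
the Lasso and of concavely parameterized problems~\cite{MY,GMLS}. Mairal and
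Yu~\cite{MY} also use relaxed optimality conditions similar
to~\eqref{eq:approx}. Those square-root bounds are in terms of the error in the
objective, and they count segments shared by all coordinates. Ours is in terms
of the entrywise error in the optimality conditions, and it relies on giving
each node its own breakpoints.

Storing corrections to midpoint averages is the classical Faber--Schauder
representation. The pull step is a divisible sandpile in the sense of Levine
and Peres~\cite{LP}, applied to missing residual. The vectors $\psi$ and $\mu$
in Lemma~\ref{lem:key} are the equilibrium potential and equilibrium measure of
discrete potential theory.

\section{Conclusions and discussion}

After one diffusion has located the relevant region, a $\rho$-approximate
PageRank path costs $\tO(N/\sqrt{1-\rho})$ further work. The saving over a grid
of separate solutions comes from the fact that, at fine scales, most nodes can
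be interpolated without violating the residual conditions.

Proposition~\ref{prop:lower} shows that this cost cannot be reduced by more
than logarithmic factors for piecewise linear output and general seed vectors.
It does not bound the time needed to find only the best cut. We also leave open
whether the sweep cuts at all tolerances can be computed in
$\tO(T_0+N/\sqrt{1-\rho})$ work without the restriction on $\emin$ in
Theorem~\ref{thm:sweep}(a).

\begin{thebibliography}{99}
\small

\bibitem{ACL} R.~Andersen, F.~Chung, and K.~Lang.
Local graph partitioning using PageRank vectors. In \emph{FOCS}, 2006.

\bibitem{vdB} J.~van den Brand, L.~Chen, R.~Kyng, Y.~P. Liu, R.~Peng,
M.~Probst Gutenberg, S.~Sachdeva, and A.~Sidford.
A deterministic almost-linear time algorithm for minimum-cost flow.
In \emph{FOCS}, 2023.

\bibitem{CPW} L.~Chen, R.~Peng, and D.~Wang.
$\ell_2$-norm flow diffusion in near-linear time.
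In \emph{FOCS}, 2021. arXiv:2105.14629.

\bibitem{CWY} G.~Cui, Z.~Wei, and M.~Yang.
Revisiting local push: Faster algorithms and optimal query complexity for
PageRank and effective resistance. arXiv:2609.12076, 2026.

\bibitem{FRSCM} K.~Fountoulakis, F.~Roosta-Khorasani, J.~Shun, X.~Cheng, and
M.~W. Mahoney. Variational perspective on local graph clustering.
\emph{Math. Program.}, 174, 2019.

\bibitem{GMLS} J.~Giesen, J.~K. M\"uller, S.~Laue, and S.~Swiercy.
Approximating concavely parameterized optimization problems.
In \emph{NIPS}, 2012.

\bibitem{GK} D.~F. Gleich and K.~Kloster.
Seeded PageRank solution paths. arXiv:1503.00322, 2015.

\bibitem{GM} D.~F. Gleich and M.~W. Mahoney.
Anti-differentiating approximation algorithms: A case study with min-cuts,
spectral, and flow. In \emph{ICML}, 2014.

\bibitem{HFM} W.~Ha, K.~Fountoulakis, and M.~W. Mahoney.
Statistical guarantees for local graph clustering.
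\emph{J. Mach. Learn. Res.}, 22, 2021.

\bibitem{LR} K.~Lang and S.~Rao.
A flow-based method for improving the expansion or conductance of graph cuts.
In \emph{IPCO}, 2004.

\bibitem{LP} L.~Levine and Y.~Peres.
Strong spherical asymptotics for rotor-router aggregation and the divisible
sandpile. \emph{Potential Anal.}, 30, 2009.

\bibitem{LXYZ} R.-H. Li, Q.~Xu, Y.~Yang, and J.~Zhou.
Nearly optimal Personalized PageRank computation. arXiv:2610.06959, 2026.

\bibitem{MY} J.~Mairal and B.~Yu.
Complexity analysis of the Lasso regularization path. In \emph{ICML}, 2012.

\bibitem{MWP} D.~Mart\'inez-Rubio, E.~Wirth, and S.~Pokutta.
Accelerated and sparse algorithms for approximate personalized PageRank and
beyond. In \emph{COLT}, 2023.

\bibitem{Nesterov} Y.~Nesterov.
\emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem{Zhou} B.~Zhou.
Accelerated local algorithms for personalized and regularized PageRank.
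arXiv:2609.14918, 2026.

\end{thebibliography}
\end{document}
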